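\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\YES}{\textsc{Yes}}
\newcommand{\NO}{\textsc{No}}

\title{\bf Short Proofs for Manipulation with Partial Information in Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Misra, and Narahari classified the complexity of weak, opportunistic, and strong manipulation for the common voting rules. In these problems the manipulators know the other votes only as partial orders and want their favorite to be the unique winner. We give a short proof of this classification. Three constructions from three-dimensional matching replace ten separate reductions. They use one manipulator and at most four undetermined pairs per vote (six for Copeland), and they rely on no earlier hardness result about voting. All three share one idea: the manipulator succeeds by reversing the order in which certain voters rank two or three candidates, and fails if those voters copy her. We also give short proofs of all the polynomial time cases. The only entries that we quote, as the original paper does, are the NP-hardness results for strong manipulation by two or more manipulators, which are known results about complete information.
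\end{abstract}

\section{Introduction}

Voting lets a group of agents turn conflicting preferences into one decision. By the Gibbard--Satterthwaite theorem~\cite{Gib73,Sat75}, every reasonable way of doing so with three or more candidates sometimes rewards a false report. Bartholdi, Tovey, and Trick~\cite{BTT89} asked whether a useful false report might at least be hard to compute. For many popular rules they found that it is easy, provided that the manipulator knows all the other votes.

\subsection{Motivation and Problem Formulation}

Dey, Misra, and Narahari~\cite{DMN16} dropped this proviso. Their manipulators see a partial order for each other voter and want a candidate $c$ to win. They may aim to succeed in some extension of the partial orders (\textsc{Weak Manipulation}, WM), in all extensions (\textsc{Strong Manipulation}, SM), or in all extensions where success is possible (\textsc{Opportunistic Manipulation}, OM).

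The main result of~\cite{DMN16} is the classification of these problems summarized in its Table~1. Most of the work goes into hardness, which takes ten reductions. The WM entries also depend on earlier hardness theorems for \textsc{Possible Winner} and \textsc{Coalitional Manipulation}. Our aim is a short proof of the whole classification.

\subsection{Related Work}

Konczak and Lang~\cite{KL05} introduced possible and necessary winners of partial profiles. Xia and Conitzer~\cite{XC11} determined their complexity for many rules, with constantly many undetermined pairs per vote. We follow their pattern of encoding an instance in partial votes and adjusting the totals with complete votes. Dey and Misra~\cite{DM16} found the exact number of undetermined pairs that makes \textsc{Possible Winner} hard for many rules, using shorter reductions, some from three-dimensional matching. Chakraborty and Kolaitis~\cite{CK20} derived the hardness of \textsc{Possible Winner} for all pure scoring rules except plurality and veto from that one problem. Our encoding of a triple for scoring rules is essentially the one in~\cite[Reduction~1]{CK20}; compare also~\cite[Theorem~10]{DM16}. None of these papers treats OM. Conitzer, Walsh, and Xia~\cite{CWX11} study a different notion of manipulation under partial information.

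Several of our ingredients come from~\cite{DMN16} itself. One is the plan for OM: an unsolvable instance should make success impossible, and a solvable one should make conflicting demands on a few special candidates. Others are the majority cycle on three special candidates, the race between two Copeland contenders, and the translation of SM into placement constraints. We use none of the lemmas or theorems of that paper.

\subsection{Our Contribution}

We prove the entries of Table~\ref{tab:summary}, apart from the quoted ones marked $\dagger$. The savings come from the following points.
\begin{itemize}
\item For each rule, one instance settles WM and OM together. The conflict needed for OM always has the same proof: some voters copy the manipulator.
\item One construction serves $k$-approval, $k$-veto, and Borda. Since the total number of points is fixed, the copying argument needs no description of the successful votes. The Bucklin and Fallback instances are the $k$-approval instance with $k$ equal to half the number of candidates.
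\item One construction serves maximin, and one serves all three problems for Copeland$^\alpha$.
\item One flow problem solves SM for the tractable scoring cases and for Bucklin.
\end{itemize}
The proofs also give a little more than~\cite{DMN16}. There, the hardness results for OM and SM use between $7$ and $15$ undetermined pairs per vote. They require $k\ge3$ for $k$-approval and $k\ge4$ for $k$-veto. Also, the WM result for Copeland$^\alpha$ excludes $\alpha=1/2$, and the OM algorithm for veto needs a constant number of manipulators.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & WM & OM & SM, $\ell=1$ & SM\\ \hline
Plurality, veto & P & P & P & P\\
$k$-Approval, $k$-veto ($k\ge2$) & NP-complete & coNP-hard & P & P\\
Bucklin & NP-complete & coNP-hard & P & P\\
Fallback & NP-complete & P & P & P\\
Borda, maximin & NP-complete & coNP-hard & P & NP-hard$^\dagger$\\
Copeland$^\alpha$ & NP-complete & coNP-hard & coNP-hard & NP-hard$^\dagger$\\ \hline
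\end{tabular}
\caption{The classification for unique winners, with $\ell$ manipulators. The Bucklin and Fallback rows include the simplified rules. Every unmarked hardness result holds with $\ell=1$ and at most four undetermined pairs per vote (six for Copeland$^\alpha$, for every $\alpha\in[0,1]$). Membership in NP assumes rational $\alpha$. The entries marked $\dagger$ are quoted in Section~\ref{sec:compare}; for Copeland$^\alpha$ they assume rational $\alpha\ne1/2$.}
\label{tab:summary}
\end{table}

\paragraph{Organization of the paper:} Section~\ref{sec:prelim} fixes the definitions. The reductions are in Section~\ref{sec:hard} and the algorithms in Section~\ref{sec:poly}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

There are $m\ge2$ candidates. A \emph{vote} is a linear order on them, and a \emph{partial vote} is a partial order, whose incomparable pairs are called \emph{undetermined}. An \emph{extension} of a partial profile completes each partial vote to a vote. When a set appears in the description of a vote, its members are listed in any fixed order. Throughout, \emph{wins} means ``is the unique winner''.

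In a profile of $N$ votes, $N_j(a)$ is the number of votes with $a$ in the top $j$ positions. The \emph{margin} $D(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$.
\begin{itemize}
\item \textbf{Scoring rules.} Position $i$ earns $s_i$ points, where $s_1\ge\dots\ge s_m$ are rationals computable in polynomial time. The winners have the highest total. Borda has $s_i=m-i$. Under $k$-approval, $s_i$ is $1$ for $i\le k$ and $0$ otherwise, and $k$-veto is $(m-k)$-approval. Plurality and veto are the cases $k=1$. The \emph{standing} of a candidate is its score minus the average score.
\item \textbf{Bucklin.} Let $j$ be least such that $N_j(a)>N/2$ for some $a$. The winners maximize $N_j$. Under the simplified rule, all $a$ with $N_j(a)>N/2$ are winners.
\item \textbf{Fallback.} Each vote approves an initial segment, whose length is known for partial votes and is chosen freely by manipulators. Only approved positions count towards $N_j$, and Bucklin or simplified Bucklin is applied. If nobody reaches a majority, the winners maximize $N_m$.
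\item \textbf{Maximin.} The winners minimize the \emph{worst defeat} $\delta(a)=\max_{b\ne a}D(b,a)$.
\item \textbf{Copeland$^\alpha$,} $\alpha\in[0,1]$. A candidate $a$ earns $1$ for each $b$ with $D(a,b)>0$ and $\alpha$ for each $b\neq a$ with $D(a,b)=0$. The winners have the highest total.
\end{itemize}

\subsection{Problem Definitions}

An instance consists of a partial profile $\mathcal P$, a number $\ell\ge1$ of manipulators (in unary), and their favorite $c$. The other candidates are \emph{rivals}. An extension of $\mathcal P$ is \emph{viable} if $c$ wins after some $\ell$ votes are added to it.

\begin{definition}[\cite{DMN16}]
The problems WM, OM, and SM ask whether there are $\ell$ votes whose addition makes $c$ win in, respectively, some extension, every viable extension, and every extension of $\mathcal P$.
\end{definition}

WM is in NP for all our rules (with $\alpha$ rational), since one can guess the votes and the extension.

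\begin{observation}\label{obs:top}
In all three problems we may assume that every manipulator ranks $c$ first. For the Fallback rules we may further assume that she approves only $c$.
\end{observation}

\begin{proof}
Such a change lowers no score, count $N_j$, or margin of $c$, and raises none of any rival. So if $c$ won before, it still wins.
\end{proof}

\subsection{Comparison with Coalitional Manipulation}\label{sec:compare}

On complete profiles, SM is exactly \textsc{Coalitional Manipulation}. With two manipulators, that problem is NP-hard for Borda~\cite{BNW11,DKNW11}, maximin~\cite{XZP09}, and Copeland$^\alpha$ with rational $\alpha\in[0,1]\setminus\{1/2\}$~\cite{FHS08,FHS10}. This gives the entries marked $\dagger$, just as in~\cite{DMN16}. We make no other use of these results. In contrast, a complete profile is always a \YES{} instance of OM, so the hardness of OM has to come from the missing information.

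\section{Hardness Results}\label{sec:hard}

All our reductions start from the following NP-complete problem~\cite{GJ79}.

\begin{definition}[Three-Dimensional Matching]
We are given disjoint sets $X,Y,Z$ of size $n$ and a nonempty set $T\subseteq X\times Y\times Z$. Is there a \emph{perfect matching}, that is, a subset of $T$ covering each element of $U=X\cup Y\cup Z$ exactly once?
\end{definition}

Since $|X|=|Y|=|Z|$, a set of triples is a perfect matching as soon as
\begin{equation}\label{eq:star}
\text{it covers every element of $Z$, and no element of $X\cup Y$ twice.}\tag{$\star$}
\end{equation}

We need two standard ways of padding a profile; see~\cite{BRR11} for a version of the first and~\cite{McG53} for the second.

\begin{lemma}\label{lem:pad}
By adding votes to a complete profile, we can obtain either of the following, in time polynomial in the size of the profile and the absolute values prescribed:
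\begin{enumerate}
\item[(i)] any integer standings with sum zero, provided that $s_j-s_{j+1}=1$ for some $j$;
\item[(ii)] any integer margins $D(a,b)=-D(b,a)$ that all have the same parity.
\end{enumerate}
In (i), the added votes include the other $m-1$ cyclic shifts of each given vote.
\end{lemma}

\begin{proof}
(i) Adding these shifts makes every standing zero. To move one point from $a$ to $b$, take a vote with $a,b$ in positions $j,j+1$. Add its other $m-1$ shifts, and add the vote itself with $a$ and $b$ exchanged.

(ii) Add one vote if the parity is wrong. The two votes $a\succ b\succ e_1\succ\dots\succ e_{m-2}$ and $e_{m-2}\succ\dots\succ e_1\succ a\succ b$ raise $D(a,b)$ by $2$ and affect no other pair.
\end{proof}

Each of our instances has one manipulator and three kinds of votes.
\begin{itemize}
\item There is a \emph{triple vote} for each $(x,y,z)\in T$. It is complete, except that two chains $H$ and $L$ share a block of consecutive positions and may be interleaved freely. Its \emph{default} extension has all of $H$ above all of $L$. A member of $L$ \emph{overtakes} a member of $H$ if it is placed above it. The vote is \emph{flipped} if all of $L$ is above all of $H$, or equivalently if the last member of $L$ overtakes the first member of $H$.
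\item There are one or two \emph{switch votes}. They are complete, except that a set $B$ of two or three candidates in consecutive positions is unordered.
\item The \emph{padding votes} are complete.
\end{itemize}
Positions that we do not specify are filled arbitrarily. We also name a \emph{plan} $v$ for the manipulator. The \emph{reference profile} consists of $v$, the default triple votes, the switch votes with $B$ in the order opposite to $v$, and the padding. We choose the padding by Lemma~\ref{lem:pad} to give this profile the standings or margins that we want. An \emph{outcome} is an extension together with a manipulator's vote $v'$ that ranks her favorite first.

\subsection{Weak and Opportunistic Manipulation}

Given a perfect matching and an order $\sigma$ of $B$, let $E_\sigma$ be the following extension. The votes of the matching are flipped, the other triple votes are default, and every switch vote follows $\sigma$.

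\begin{lemma}\label{lem:copy}
Suppose that an instance has the following properties, the last two for every perfect matching and every $\sigma$.
\begin{enumerate}
\item[(a)] If $c$ wins in some outcome, then there is a perfect matching.
\item[(b)] In $E_\sigma$, candidate $c$ wins if $v'$ is the plan with $B$ rearranged in the reverse of $\sigma$.
\item[(c)] In $E_\sigma$, candidate $c$ does not win if $v'$ ranks $c$ first and orders $B$ by $\sigma$.
\end{enumerate}
If there is a perfect matching, then it is a \YES{} instance of WM and a \NO{} instance of OM. Otherwise it is a \NO{} instance of WM and a \YES{} instance of OM.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:top} we need only consider votes with $c$ first. Without a perfect matching, no extension is viable, by (a). With one, every $E_\sigma$ is viable by (b), and by (c) each vote $v'$ fails in the $E_\sigma$ that copies its order on $B$.
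\end{proof}

We begin with the rules that depend on positions.

\begin{theorem}\label{thm:score}
For $k$-approval and $k$-veto with any fixed $k\ge2$, and for Borda, WM is NP-complete and OM is coNP-hard, even with one manipulator and at most four undetermined pairs per vote.
\end{theorem}

\begin{proof}
For $k$-veto, first replace the matching instance by $k+1$ disjoint copies of itself, which does not change the answer. The candidates are the elements of $U=\{u_1,\dots,u_{3n}\}$, four candidates $c,d,p,q$, and the fillers shown in the plan.
\[
\begin{array}{l|l|l|c|c}
\text{rule}&\text{plan }v&\text{fillers}&j&w\\ \hline
k\text{-approval}&c\succ F\succ q\succ p\succ d\succ U&|F|=k-2&k&1\\
k\text{-veto}&c\succ U\succ d\succ q\succ p\succ F&|F|=k-1&m-k&1\\
\text{Borda}&c\succ q\succ p\succ d\succ F_1\succ u_1\succ\dots\succ F_{3n}\succ u_{3n}&|F_i|=2|T|&2&2
\end{array}
\]
In each row, $q$ and $p$ occupy positions $j$ and $j+1$, and
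\[
s_j-s_{j+1}=1,\qquad s_{j-1}-s_{j+1}=s_j-s_{j+2}=w.
\]
The triple votes have $H=(z\succ d)$ and $L=(x\succ y)$ in positions $j-1,\dots,j+2$. So a flip takes $w$ points from each of $z,d$ and gives $w$ points to each of $x,y$. There are two switch votes, with $B=\{p,q\}$ in positions $j,j+1$. The reference standings, which sum to zero, are
\[
\begin{array}{c|c|c|c|c|c}
c&q&\text{each of }Z&\text{each of }X\cup Y&d&p\text{ and fillers}\\ \hline
1&-1&w&-w&wn&0
\end{array}
\]
In every outcome $c$ has standing $1$, so it wins exactly when no rival has positive standing. The switch votes and the plan give $3s_j-1$ points to $p$ and $3s_j-2$ to $q$ in the reference profile. Hence each of $p,q$ can afford exactly $3s_j-1$ points from the switch votes and $v'$.

\emph{Property (b).} Flipping a perfect matching brings the standings of $d$ and of all of $U$ to $0$. Since $v'$ opposes the switch votes, neither $p$ nor $q$ gets more than $3s_j-1$ from these three votes.

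\emph{Property (c).} In $E_\sigma$ with the plan, all rivals outside $B$ have standing $0$. So if $c$ wins with $v'$, no candidate outside $B$ gets more from $v'$ than from $v$. The two votes hand out the same total, so $v'$ gives $p$ and $q$ together at least $2s_j-1$. The higher of the two therefore gets at least $s_j$. It also gets $s_j$ from each switch vote, which is more in total than it can afford.

\emph{Property (a).} Suppose that $c$ wins. We first show that we may assume that $v'$ gives every $u\in U$ at least as many points as $v$ does.
\begin{itemize}
\item For $k$-approval, $v$ gives $u$ nothing.
\item For $k$-veto, $v'$ vetoes no element of one of the $k+1$ copies. We restrict attention to that copy.
\item For Borda, no filler can be higher in $v'$ than in $v$. The triple votes leave every element of $U$ with standing at least $-2|T|$, so no element can be more than $2|T|$ places higher in $v'$ than in $v$. Hence the candidates below $u$ in $v$ all remain below the position that $u$ has in $v$. They fill those positions, so $u$ has not moved down.
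\end{itemize}
Consequently, relative to the default triple votes, each $z\in Z$ must lose at least $w$ points, and each element of $X\cup Y$ may gain at most $w$. Elements of $X\cup Y$ never lose points in a triple vote. If $z$ loses anything in the vote of $(x,y,z)$, then $x$ heads the block and gains $w$. So there are at most $|X|=|Z|$ such votes, and thus exactly one for each $z$. In it $z$ loses all $w$ points, which requires a flip. A flip gives $w$ points to both $x$ and $y$, so the flipped triples satisfy \eqref{eq:star}.
\end{proof}

\begin{theorem}\label{thm:bucklin}
WM is NP-complete for Bucklin, Fallback, and their simplified versions, and OM is coNP-hard for Bucklin and simplified Bucklin, even with one manipulator and at most four undetermined pairs per vote.
\end{theorem}

\begin{proof}
Take the $k$-approval instance above with $k=3n+2$. Its size is still polynomial, and $m=2k$. The average $k$-approval score is thus $N/2$, and $N_k(c)=N/2+1$ in every outcome. One padding vote, a cyclic shift of $v$, has $c$ exactly in position $k$, so $N_{k-1}(c)\le N/2$. Therefore $c$ wins under either Bucklin rule exactly when $N_k(a)\le N/2$ for every rival $a$, that is, exactly when $c$ wins under $k$-approval. So (a)--(c) carry over.

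For the Fallback rules, let the non-manipulators and the plan approve everyone. Property (b) is unchanged. So is the proof of (a), since a truncated vote $v'$ still gives each element of $U$ at least the zero points that $v$ gives it. These two properties suffice for WM.
\end{proof}

For the rules that depend on margins, we use one switch vote with $B=\{p,q,r\}$. In the reference profile, this vote and the plan cancel on each pair in $B$.

\begin{theorem}\label{thm:maximin}
For maximin, WM is NP-complete and OM is coNP-hard, even with one manipulator and at most four undetermined pairs per vote.
\end{theorem}

\begin{proof}
The candidates are $U\cup B\cup\{c\}$. Let $H=(z\succ c)$, $L=(x\succ y)$, and $v=(c\succ B\succ X\succ Y\succ Z)$. The reference margins are
\[
D(p,q)=D(q,r)=D(r,p)=D(p,u)=4,\qquad D(p,c)=D(y,z)=2
\]
for all $u\in X\cup Y$, $y\in Y$, and $z\in Z$. All other pairs are tied. In every outcome the margins are even and $\delta(c)\ge D(p,c)=2$.

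\emph{Property (b).} The flips raise $D(u,c)$ to $2$ for each $u\in X\cup Y$, and raise $D(y,z)$ to $4$ for each triple of the matching. So $\delta(c)=2$, while every rival has a defeat by $4$.

\emph{Property (c).} In any outcome, $v'$ opposes some arc $a\to b$ of the cycle $p\to q\to r\to p$. Then $D(a,b)\le4$, and $D(a,b)=2$ if the switch vote copies $v'$. Every other margin against $b$ is at most $0$ in the reference profile and can rise by at most $2$. So $\delta(b)\le4$ always. If the switch vote copies $v'$, then $\delta(b)=2$ and $c$ does not win.

\emph{Property (a).} If $c$ wins, the bound $\delta(b)\le4$ forces $\delta(c)=2$. So each element of $X\cup Y$ overtakes $c$ at most once, and each $z\in Z$ loses to some candidate $e$ by at least $4$. A candidate outside $X\cup Y$ can gain on $z$ only through $v'$, and so beats it by at most $2$. A candidate in $X\cup Y$ is already above $z$ in $v$, so it can gain on $z$ only by overtaking it. It then overtakes $c$ too, so this happens at most once. Hence $e\in Y$ and $e$ overtakes $z$, which flips a vote whose triple contains $z$. The flipped triples satisfy \eqref{eq:star}.
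\end{proof}

\begin{theorem}\label{thm:copeland}
For Copeland$^\alpha$ with any $\alpha\in[0,1]$, WM is NP-hard and OM is coNP-hard, even with one manipulator and at most six undetermined pairs per vote.
\end{theorem}

\begin{proof}
We use the $h$ candidates in $U\cup B\cup\{c,d\}$ and a set $F$ of $2h+1$ fillers. Let $H=(z\succ x\succ y)$, $L=(d\succ c)$, and $v=(c\succ B\succ U\succ F\succ d)$. The reference margins are
\[
D(z,c)=1\quad(z\in Z),\qquad D(u,d)=3\quad(u\in X\cup Y),\qquad D(p,q)=D(q,r)=D(r,p)=1.
\]
Every other pair has margin $\pm(2|T|+5)$. At most $|T|+2$ votes can change, so the results of these other contests are fixed. All margins are odd, so $\alpha$ is irrelevant.

Call the tournament \emph{ideal} if $c$ beats all of $Z$, $d$ loses to all of $X\cup Y$, and $B$ forms a cycle. We now choose the fixed results. Among non-fillers they are arbitrary. The fillers sit on a circle, and each beats the next $h$ fillers and all of $U$. Each of $c,d,p,q,r$ has fewer than $h$ wins over non-fillers. We let it beat exactly enough fillers to make its ideal score $2h+1$ in the case of $c$, and $2h$ in the other four cases. No member of $U\cup F$ ever scores more than $2h$.

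\emph{Property (a).} In every outcome $c$ scores at most $2h+1$ and $d$ at least $2h$. So if $c$ wins, then $c$ beats all of $Z$ and $d$ loses to all of $X\cup Y$. The manipulator cannot improve on $v$ in these contests. Hence $c$ overtakes each $z\in Z$ in some vote, which is then flipped, and $d$ overtakes no element of $X\cup Y$ twice. The flipped triples satisfy \eqref{eq:star}.

\emph{Property (b).} Here the tournament is ideal, so $c$ wins.

\emph{Property (c).} Two agreeing votes override the margins of $1$ within $B$. So the first candidate of $\sigma$ beats the other two and scores $2h+1$.
\end{proof}

\subsection{Strong Manipulation}

The last construction also handles SM, once the manipulator changes sides.

\begin{theorem}\label{thm:smcopeland}
For Copeland$^\alpha$ with any $\alpha\in[0,1]$, SM is coNP-hard, even with one manipulator and at most six undetermined pairs per vote.
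\end{theorem}

\begin{proof}
Repeat the construction of Theorem~\ref{thm:copeland} without $B$ and the switch vote. Let the favorite be $d$, let the plan $v$ rank $d$ first and $c$ last, and give both $c$ and $d$ the ideal score $2h+1$. The padding again sets $D(z,c)=1$ and $D(u,d)=3$ in the reference profile.

If the manipulator casts $v$, then $d$ scores at least $2h+1$, $c$ at most $2h+1$, and everyone else at most $2h$. So $d$ wins unless $c$ beats all of $Z$ and $d$ loses to all of $X\cup Y$. As before, this requires a perfect matching. Conversely, if exactly the votes of a perfect matching are flipped and the rest are default, then $c$ ties with $d$ under $v$. No other vote is better for $d$ or worse for $c$ in any contest, so no vote makes $d$ win there. Thus we have a \YES{} instance exactly when there is no perfect matching.
\end{proof}

\section{Polynomial Time Algorithms}\label{sec:poly}

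We use two textbook facts~\cite{Sch03}. First, in a network with integer lower and upper capacities, one can find in polynomial time an integral feasible flow whenever a feasible flow exists. Second, an $\ell$-regular bipartite multigraph splits into $\ell$ perfect matchings (K\H{o}nig).

\subsection{Weak Manipulation}

The following is the known flow argument for possible winners~\cite{BD10}. We include it because we reuse the network for OM.

\begin{proposition}\label{prop:wm}
WM is in P for plurality and veto, for any number of manipulators.
\end{proposition}

\begin{proof}
For veto, try each value $\tau$ for the number of vetoes of $c$. Each partial vote sends one unit of flow to a candidate that it can rank last, and each manipulator sends one unit to a rival. We require that $c$ receive exactly $\tau$ units and each rival at least $\tau+1$. For plurality, use first places instead, let the manipulators send their units to $c$, and allow each rival at most $\tau-1$ units.
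\end{proof}

\subsection{Strong Manipulation}

We need one lemma about the partial votes and one about the manipulators' votes.

\begin{lemma}\label{lem:pos}
Given a partial vote and two candidates $a,b$, we can list in polynomial time the pairs of positions that $a,b$ take in its extensions.
\end{lemma}

\begin{proof}
Fix two positions that respect the relation between $a$ and $b$, if there is one. Call a remaining position \emph{allowed} for a third candidate if it respects that candidate's relations to $a$ and $b$. We test whether the other candidates can be matched to distinct allowed positions. This is clearly necessary. To see that it is sufficient, suppose that $e\succ e'$ in the partial vote but $e$ is placed below $e'$. By transitivity, exchanging them keeps both in allowed positions. Each exchange reduces the number of inversions relative to any one fixed extension, so the process ends with an extension.
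\end{proof}

\begin{lemma}\label{lem:caps}
Given integer \emph{caps} $\beta(a,j)\le\ell$, we can decide in polynomial time whether there are $\ell$ votes with $c$ first such that, for every rival $a$ and every $j$, at most $\beta(a,j)$ of them have $a$ in the top $j$ positions.
\end{lemma}

\begin{proof}
Reject if a cap is negative. For each rival $a$, build a path $(a,2)\to\dots\to(a,m)\to\text{sink}$, in which the arc leaving $(a,j)$ has capacity $\beta(a,j)$. Each position $j\ge2$ must send $\ell$ units in total to the nodes $(a,j)$. Suitable votes give a feasible flow. Conversely, in an integral feasible flow each of the $m-1$ rivals receives at most $\ell$ units, and hence exactly $\ell$. So the flow defines an $\ell$-regular bipartite multigraph between rivals and positions. Splitting it into $\ell$ perfect matchings gives the votes.
\end{proof}

\begin{theorem}\label{thm:sm}
SM is in P for every scoring rule with one manipulator. For any number of manipulators, it is in P for $k$-approval and $k$-veto with any $k$, and for Bucklin, Fallback, and their simplified versions.
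\end{theorem}

\begin{proof}
Except for Fallback, we express success in all extensions by caps and apply Lemma~\ref{lem:caps}. Caps that we do not mention equal $\ell$.

\emph{Scoring rules.} Let $g(a)$ be the largest lead of $a$ over $c$ in an extension of $\mathcal P$. It is a sum of one maximum per vote, so Lemma~\ref{lem:pos} computes it. The manipulators succeed exactly when they give each rival $a$ fewer than $\ell s_1-g(a)$ points. For $\ell=1$, set $\beta(a,j)=0$ whenever $s_j\ge s_1-g(a)$. For $k$-approval, set $\beta(a,k)=\min\{\ell,\ell-g(a)-1\}$. Since $k$ may depend on $m$, this includes $k$-veto.

\emph{Bucklin.} Candidate $c$ fails to win exactly when, for some rival $a$ and some $j$,
\begin{equation}\label{eq:fail}
N_{j-1}(c)\le N/2<N_j(a)\quad\text{and}\quad N_j(c)\le N_j(a),
\end{equation}
where the last condition is dropped for the simplified rule. Indeed, if $c$ fails, take a winner $a\ne c$ and the deciding level $j$. Conversely, under \eqref{eq:fail} the election is decided either before level $j$, where $c$ has no majority, or at level $j$, where $a$ does at least as well as $c$.

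Fix $a$ and $j$. Lemma~\ref{lem:pos} lists the possible contributions of each partial vote to the vector $(N_{j-1}(c),N_j(c),N_j(a))$. Adding one vote at a time, we list all possible sums, of which there are at most $(|\mathcal P|+1)^3$. The manipulators' contribution to the counts of $c$ is known, and \eqref{eq:fail} stays true when $N_j(a)$ grows. So let $\beta(a,j)$ be the largest contribution in $\{0,\dots,\ell\}$ that they can make to $N_j(a)$ without any listed sum leading to \eqref{eq:fail}, or $-1$ if there is none.

\emph{Fallback.} By Observation~\ref{obs:top} the manipulators approve only $c$, so nothing remains to be chosen. Now $c$ fails exactly when \eqref{eq:fail} holds for some $a$ and $j$, or $N_m(c)\le\min\{N/2,N_m(a)\}$ for some rival $a$. The same lists, counting only approved positions, tell us whether either can happen.
\end{proof}

For maximin we combine, as in~\cite{DMN16}, the worst-case extensions of~\cite{XC11} with the greedy method of~\cite{BTT89}.

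\begin{theorem}\label{thm:smmaximin}
SM is in P for maximin with one manipulator.
\end{theorem}

\begin{proof}
Candidate $c$ fails exactly when there are rivals $a,b$, possibly equal, such that
\begin{equation}\label{eq:mm}
D(a,e)-D(c,b)\ge0\quad\text{for all }e\ne a.
\end{equation}
Define an extension $E_{a,b}$ as follows. In each partial vote, add $b\succ c$ if this is consistent, and then rank $a$ above every candidate not forced to be above it. This maximizes each vote's contribution to \eqref{eq:mm} for all $e$ at once. That is clear among extensions that order $b$ and $c$ as ours does. Moreover, a vote with $b\succ c$ contributes at least $0$, and one with $c\succ b$ at most $0$. So it is enough to test \eqref{eq:mm} in $E_{a,b}$.

For a set $S$ containing $c$, call $a\notin S$ \emph{safe under $S$} if, for every $b$, condition \eqref{eq:mm} fails in $E_{a,b}$ when the manipulator ranks $c$ first and exactly $S$ above $a$. This is checkable in polynomial time and stays true when $S$ grows. A vote with $c$ first succeeds exactly when every rival is safe under the set above it.

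Start the vote with $c$, and keep appending any rival that is safe under the set $S$ already placed. If a successful vote exists, its highest candidate outside $S$ is safe under $S$. So the process gets stuck only on \NO{} instances.
\end{proof}

\subsection{Opportunistic Manipulation}

\begin{theorem}\label{thm:om}
OM is in P for plurality, veto, Fallback, and simplified Fallback, for any number of manipulators.
\end{theorem}

\begin{proof}
For plurality and the Fallback rules, Observation~\ref{obs:top} shows that supporting only $c$ succeeds in every viable extension. So the answer is always \YES.

For veto, let $\nu(a)$ be the number of vetoes of $a$ in an extension. Manipulators who rank $c$ first succeed there exactly when they veto each rival $a$ at least $\nu(c)+1-\nu(a)$ times. Let $M(a)$ be the maximum of $0$ and of this quantity over all viable extensions. They succeed in all viable extensions exactly when they veto each $a$ at least $M(a)$ times. Hence the answer is \YES{} if and only if $\sum_{a\ne c}M(a)\le\ell$.

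To compute $M(a)$, we test for each pair $\tau,\tau'\in\{0,\dots,|\mathcal P|\}$ whether some viable extension has $\nu(c)=\tau$ and $\nu(a)=\tau'$. This is the flow problem of Proposition~\ref{prop:wm}, with the non-manipulators' vetoes of $a$ routed through one arc that must carry exactly $\tau'$ units.
\end{proof}

\section{Conclusion}\label{sec:con}

The single-manipulator hardness results of~\cite{DMN16} follow from three small constructions and one copying argument, and its algorithms follow from flows, a dynamic program, and a greedy rule. We have not determined the least number of undetermined pairs that makes each problem hard, as~\cite{DM16} does for possible winners. Nor have we determined the exact complexity of OM in the cases shown to be coNP-hard.

\end{document}
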